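# THE NULL DISTRIBUTION OF THE MULTITAPER WAVE-SHAPE F-TEST WITH THREE OR MORE TAPERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The wave-shape F-statistic of Liu and Wu detects a non-sinusoidal oscillation in colored noise. Its null distribution has so far been approximated only when the number $K$ of tapers grows like a small power of the sample size $N$. We prove that the statistic is asymptotically pivotal, at a polynomial rate, uniformly for $3\le K\le N^{1-\kappa}$ and over arbitrary sets of search frequencies. The noise needs only a moment of order above two and some polynomial decay of physical dependence. For fixed $K$ the limit is an explicit Fréchet law. The resulting test needs no bootstrap and is consistent with three or more tapers. With two tapers it is not consistent.

## 1. Introduction

Periodic components of physiological and geophysical recordings are seldom sinusoidal. Their energy is shared among several harmonics, and the surrounding noise is correlated and non-Gaussian. Thomson's F-statistic [Tho82] tests for a line at one frequency. Liu and Wu [LW] add it over $L$ harmonics and maximize over the fundamental frequency. To use the resulting *wave-shape F-statistic* $F_Z$, one needs its distribution when the data $Z$ consist of noise $X$ alone.

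The main result of [LW], Theorems 5.2 and 5.3 there, approximates this distribution within $O(N^{-c})$ by a Gaussian analogue and then by a bootstrap. It assumes $p>4$ moments, tail sums of $\mathcal L^p$ physical dependence of order $n^{-\alpha}$ with $\alpha>1$, polynomially small leakage, and $K\asymp N^{1-\gamma}$ tapers, where
$$\frac{5p-2}{6p-4}<\gamma<\frac{\alpha p}{2+\alpha p}.$$
This forces $\alpha p>10$, and $K$ must grow like a power of $N$ below $N^{1/6}$. In practice $K$ is a small constant; the data analysis in [LW] has $K=7$. Remark 2.1 of [LW] points out that the law of the global Thomson statistic is unknown, and questions the customary pointwise level $1/N$. More recently, [KBG26] reported false alarm rates about 3.6 to 6 times the nominal rate after a Bonferroni correction over frequency cells.

We obtain three results.

1. The law of $F_X$ is within $O(N^{-c})$ of its law under Gaussian *white* noise, for every $p>2$ and $\alpha>0$. This holds uniformly for $3\le K\le N^{1-\kappa}$ and over all frequency sets away from $0$ and $1/2$. The leakage need not vanish (Theorem 3.1).
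2. For fixed $K$ the limit is Fréchet. Its index is $K-\frac32$ on a frequency band and $K-1$ on the Fourier grid (Theorem 3.2).
3. The test calibrated on white noise is valid and consistent for $K\ge3$ (Theorem 4.1). It is inconsistent for $K=2$ (Proposition 4.2).

Bounded $K$ is the main difficulty. The denominator is then inconsistent, and the maximum occurs where the denominator nearly vanishes. The relevant scale is $N^{-1/(2K-3)}$, which can be far below the error of any $m$-dependent approximation with $m\le N$. We therefore reveal the innovations in finitely many stages of rapidly decreasing density. Each stage needs only a crude approximation, because its error is absorbed by the randomness of the later stages. This gives a local limit theorem with relative error (Proposition B.4).

We now review related work. Maxima of periodograms under dependence are studied in [LL09, WZ23]. Gaussian approximation for maxima is developed in [CCK13, CCK17], with optimal rates under physical dependence in [JPW26]. Those results concern rectangles or convex sets, and the acceptance region here is not convex. The taper in Thomson's numerator is analyzed in [Wu26] for $W=N^{-\beta}$, $\beta<1$. Rice-type calculations are available for F-fields with independent Gaussian components [Wor94] and for spectra of Gaussian white noise [HT13].

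Closest to the fixed-$K$ problem is the minimum modulus of a random trigonometric polynomial. It is treated in [YZ21] for Gaussian coefficients and in [CN21] for i.i.d. sub-Gaussian coefficients. From these papers we borrow local linearization and the comparison of moments at separated frequencies; the Gaussian resampling in Appendix C.1 is also used in [YZ21]. Conditioning on blocks of innovations appears in [BLW14]. Smoothing by the Gaussian part of a Lindeberg interpolation is classical; see [Bol82].

Section 2 gives the model and the statistic. Section 3 states the results on the null distribution, and Section 4 treats the test. The proofs are in the appendices.

We write $e(x)=e^{i2\pi x}$, $|\cdot|$ for the Euclidean norm, and $\|f\|_{\mathbb T}$ for the distance from $f$ to $\mathbb Z$. The Kolmogorov distance is $\rho$. Unless stated otherwise, constants $c,C>0$ depend only on $p,\alpha,C_0,\kappa,L$ below, and $N$ is sufficiently large. The notation $A\preceq B$ means $A\le CB\log^CN$. A standard complex Gaussian vector has real covariance $\frac12I$. Standard real and complex Gaussian white noise are denoted by $\xi$ and $\zeta$.

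## 2. Mathematical model and the statistic

### 2.1. Mathematical model

We observe
$$Z_t=H_t+X_t,\qquad H_t=\sum_{l=1}^LA_l\cos(2\pi l\theta t+\varphi_l),\qquad 0\le t<N.$$
The order $L$ is fixed, and there is no trend. The null hypothesis is $H\equiv0$.

The noise is $X_t=\mathsf g(\dots,\varepsilon_{t-1},\varepsilon_t)$ with i.i.d. innovations. Let $\theta_{n,2}$ be the $\mathcal L^2$ norm of the change in $X_n$ when $\varepsilon_0$ is resampled [Wu05]. Put $\Theta_n=\sum_{j\ge n}\theta_{j,2}$ and $S(f)=\sum_j\mathrm{Cov}(X_0,X_j)e(-jf)$.

**Assumption 2.1.** *For some $p>2$, $\alpha\in(0,1]$ and $C_0\ge1$,*
$$\mathbb EX_0=0,\qquad \|X_0\|_p\le C_0,\qquad \Theta_n\le C_0(1+n)^{-\alpha},\qquad \min_fS(f)\ge1/C_0 .$$

### 2.2. The wave-shape F-statistic

The DPSS tapers $\mathbf v_0,\mathbf v_1,\dots$ are the real orthonormal eigenvectors of the $N\times N$ matrix $\mathbf A_{st}=\int_{-W}^We(\nu(s-t))\,d\nu$, with eigenvalues $\lambda_0>\lambda_1>\cdots$. Let $w$ be the normalized projection of $(1,\dots,1)^\top$ onto the span of the first $K$ tapers. Complete $w$ to a real orthonormal basis $w,u_1,\dots,u_{K-1}$ of that span. With $U_t=(w_t,u_{1,t},\dots,u_{K-1,t})$, define
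$$J_Z(f)=\sum_{t=0}^{N-1}U_tZ_te(-ft)=:(Y_Z(f),R_Z(f))\in\mathbb C\times\mathbb C^{K-1}.$$
By Pythagoras' theorem, Thomson's statistic and the statistic of [LW] over a frequency set $\pi_N$ are
$$T_Z(f)=\frac{(K-1)|Y_Z(f)|^2}{|R_Z(f)|^2},\qquad F_Z=\sup_{f\in\pi_N}\sum_{l=1}^LT_Z(lf).$$
We take $0/0=0$. Write $\pi_N^*=\bigcup_{l\le L}l\pi_N$.

**Assumption 2.2.** *For some $\kappa\in(0,1/10]$, we have $W\le N^{-\kappa}$, $K\ge\kappa NW$ and $\lambda_{K-1}\ge\kappa$. The set $\pi_N$ is nonempty and closed, and $\pi^*_N\subset[\kappa,\frac12-\kappa]$.*

Since $\lambda_{\lfloor2NW\rfloor-1}\ge1/2$ [ZW17], every $K$ with $\kappa NW\le K\le\lfloor2NW\rfloor$ is allowed.

## 3. Distribution under the null hypothesis

Our main result says that asymptotically neither the law nor the spectrum of the noise matters.

**Theorem 3.1.** *Suppose Assumptions 2.1 and 2.2 hold and $K\ge3$. Then*
$$\rho(F_X,F_\xi)\le CN^{-c},$$
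*where $c$ and $C$ do not depend on $K$, $W$ or $\pi_N$.*

For fixed $K$ the common law is explicit. Let $\mathsf P$ be the orthogonal projection onto the span of $u_1,\dots,u_{K-1}$, and let $\mathsf t=\mathrm{diag}(t/N)_{0\le t<N}$. Set
$$\mathfrak c_N=\frac{2\sqrt\pi}{\Gamma(K-\frac12)}\,\mathbb E\Big[|w^\top\zeta|^{2K-3}\,\big|\mathsf P\,\mathsf t\,(I-\mathsf P)\zeta\big|\Big].$$
This is a Gaussian integral in $K$ complex dimensions, and it depends only on the tapers.

**Theorem 3.2.** *Grant the conditions of Theorem 3.1. Fix $K$ and $f_a<f_b$, and let constants depend on them. The following hold uniformly in $x>0$.*

*(a) If $\pi_N=[f_a,f_b]$, then $c\le\mathfrak c_N\le C$ and*
$$\mathbb P(F_X\le x)=\exp\Big\{-\mathfrak c_N\,N\,\mathrm{Leb}(\pi_N^*)\Big(\frac{K-1}x\Big)^{K-3/2}\Big\}+O(N^{-c}).$$

*(b) If $\pi_N=[f_a,f_b]\cap N^{-1}\mathbb Z$, then*
$$\mathbb P(F_X\le x)=\exp\Big\{-\#\pi_N^*\,\Big(1+\frac x{K-1}\Big)^{-(K-1)}\Big\}+O(N^{-c}).$$

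The pointwise level $1/N$ corresponds to $x=(K-1)(N^{1/(K-1)}-1)$. Substituting this value determines what the rule questioned in [LW, Remark 2.1] does for fixed $K$.

**Corollary 3.3.** *In the setting of Theorem 3.2 with $L=1$, reject when some pointwise p-value is below $1/N$. The false alarm probability tends to $1-e^{-(f_b-f_a)}$ on the Fourier grid, and to $1$ on the whole band.*

**Remark 3.4.** The regime of [LW] falls under Proposition C.1. Its proof also applies to the Gaussian process with the covariance of $X$, which is an intermediate step in Lemma B.3. It uses the distance of $\pi_N^*$ from $1/2$ only through (A.1). If $\lambda_{K-1}\to1$, as in [LW], then (A.1) persists for harmonics up to $\frac12-W$. Indeed, by Parseval's identity the sum in Lemma A.1(iii) is at most $2(1-\lambda_{K-1})^{1/2}$ when $\|f\|_{\mathbb T}\ge2W$. Thus [LW, Theorem 5.2] is recovered as well.

## 4. Calibration and power of the test

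Let $x_N$ be the $(1-\alpha_0)$-quantile of $F_\xi$, for a fixed $\alpha_0\in(0,1)$. It does not depend on the data and can be simulated once.

**Theorem 4.1.** *Grant the conditions of Theorem 3.1. Under the null hypothesis,*
$$|\mathbb P(F_Z>x_N)-\alpha_0|\le CN^{-c}.$$
*Under the alternative, suppose that $0\le A_l\le C_0$, that $\mathrm{dist}(\theta,\pi_N)\le N^{-3/2}$, and that*
$$\frac{\max_lA_l^2}{WN^{2/(2K-3)}\log^4N}\to\infty. \tag{4.1}$$
*Then $\mathbb P(F_Z>x_N)\to1$. Condition (4.1) holds for every fixed nonzero signal.*

The restriction $K\ge3$ cannot be removed from this theorem.

**Proposition 4.2.** *Suppose Assumption 2.2 holds with $K=2$, $L=1$ and a fixed band $\pi_N=[f_a,f_b]$. Let $Z_t=A\cos(2\pi\theta t+\varphi)+\xi_t$ and $\alpha_0\le1/2$. Then*
$$\limsup_{N\to\infty}\mathbb P(F_Z>x_N)\le C(1+A^2)\alpha_0,$$
*where $C$ depends only on $\kappa,f_a,f_b$. So for every $A$ the test is inconsistent at all small levels.*

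We do not know whether Theorem 3.1 itself holds for $K=2$. The exponents $c$ given by our proofs are small and have not been optimized.

## References

[BLW14] I. Berkes, W. Liu and W. B. Wu. "Komlós–Major–Tusnády approximation under dependence". *Ann. Probab.* 42 (2014), 794–817.

[Bol82] E. Bolthausen. "Exact convergence rates in some martingale central limit theorems". *Ann. Probab.* 10 (1982), 672–688.

[CCK13] V. Chernozhukov, D. Chetverikov and K. Kato. "Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors". *Ann. Statist.* 41 (2013), 2786–2819.

[CCK17] V. Chernozhukov, D. Chetverikov and K. Kato. "Central limit theorems and bootstrap in high dimensions". *Ann. Probab.* 45 (2017), 2309–2352.

[CN21] N. A. Cook and H. H. Nguyen. "Universality of the minimum modulus for random trigonometric polynomials". *Discrete Analysis* (2021). arXiv:2101.07203.

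[DJV85] Ph. Delsarte, A. J. E. M. Janssen and L. B. Vries. "Discrete prolate spheroidal wave functions and interpolation". *SIAM J. Appl. Math.* 45 (1985), 641–650.

[HT13] C. L. Haley and D. J. Thomson. "Spacing and shape of peaks in nonparametric spectrum estimates". *JSM Proceedings* (2013).

[JPW26] M. Jirak, D. Peer and W. B. Wu. "Gaussian approximation for maxima under physical dependence". arXiv:2612.26982.

[KBG26] T. Kimpson, M. Baker and E. Graham. "Detecting AI training in datacentre power". arXiv:2610.30182.

[LL09] Z. Lin and W. Liu. "On maxima of periodograms of stationary processes". *Ann. Statist.* 37 (2009), 2676–2695.

[LW] Y. Liu and H.-T. Wu. "Multitaper wave-shape F-test for detecting non-sinusoidal oscillations". Preprint.

[Pin94] I. Pinelis. "Optimum bounds for the distributions of martingales in Banach spaces". *Ann. Probab.* 22 (1994), 1679–1706.

[Tho82] D. J. Thomson. "Spectrum estimation and harmonic analysis". *Proc. IEEE* 70 (1982), 1055–1096.

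[Wor94] K. J. Worsley. "Local maxima and the expected Euler characteristic of excursion sets of $\chi^2$, $F$ and $t$ fields". *Adv. Appl. Probab.* 26 (1994), 13–42.

[Wu05] W. B. Wu. "Nonlinear system theory: another look at dependence". *Proc. Natl. Acad. Sci.* 102 (2005), 14150–14154.

[Wu26] H.-T. Wu. "Asymptotic zero-centered spectral localization of the weighted taper in Thomson's multitaper F-test". arXiv:2611.01941.

[WZ23] H.-T. Wu and Z. Zhou. "Frequency detection and change point estimation for time series of complex oscillation". *J. Amer. Statist. Assoc.* (2023).

[YZ21] O. Yakir and O. Zeitouni. "The minimum modulus of Gaussian trigonometric polynomials". *Israel J. Math.* 245 (2021). arXiv:2006.08943.

[ZW17] Z. Zhu and M. B. Wakin. "Approximating sampled sinusoids and multiband signals using multiband modulated DPSS dictionaries". *J. Fourier Anal. Appl.* 23 (2017), 1263–1310.

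## Appendix A. Properties of the tapers

Vectors indexed by $0\le t<N$ are extended by zero to $\mathbb Z$.

**Lemma A.1.** *Let $v,v'$ be unit vectors in the complex span of the first $K$ tapers.*

*(i) For $0\le t<N$, $v_t=\int_{-W}^W\hat u(\nu)e(\nu t)\,d\nu$, for a function with $\int_{-W}^W|\hat u|^2\le1/\kappa$.*

*(ii) $\max_t|v_t|^2+\sum_{t\in\mathbb Z}|v_{t+1}-v_t|^2\le CW$.*

*(iii) $|\sum_tv_t\overline{v'_t}\,e(ft)|\le CW/\|f\|_{\mathbb T}$.*

*(iv) $|\sum_tv_te(ft)|\le C$ if $\|f\|_{\mathbb T}\ge\kappa$. Also $\sum_tw_t\ge cW^{-1/2}$.*

*Proof.* Let $\hat u$ be the Fourier transform of $\mathbf A^{-1}v$. Then $\int_{-W}^W|\hat u|^2=v^*\mathbf A^{-1}v\le1/\kappa$, which gives (i).

By Cauchy–Schwarz, $|v_t|^2\le2W/\kappa$. By Parseval, $\sum_{t=0}^{N-2}|v_{t+1}-v_t|^2\le(2\pi W)^2/\kappa$. These bounds give (ii). They also show that $v_t\overline{v'_t}$ has total variation $O(W)$, so summation by parts gives (iii).

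For the first part of (iv), insert (i) and sum the geometric series. Finally, $\mathbf v_0$ has positive entries [DJV85], so $\sum_tw_t\ge\sum_tv_{0,t}\ge1/\max_tv_{0,t}$. □

Applying (iii) at the frequencies $(l\pm l')f$ shows that, for $f\in\pi_N$,
$$\text{the real covariance matrix of }(J_\xi(lf))_{l\le L}\text{ lies between }\tfrac14I\text{ and }I. \tag{A.1}$$

We also use a standard consequence of Gaussian concentration on a net of polynomial size. If vectors $a_t$, $0\le t<N$, satisfy $\sum_t|a_t|^2\le C$, then outside an event of probability $O(N^{-100})$,
$$\sup_{s\in\mathbb R}\Big|\frac{d^k}{ds^k}\sum_ta_t\xi_te(-st/N)\Big|\le\log N,\qquad k=0,1,2. \tag{A.2}$$
The same holds with $\zeta$ in place of $\xi$.

Let $\phi_0,\phi_1,\ldots\in\mathbb R^N$ be obtained by orthonormalizing $1,t,t^2,\dots$.

**Lemma A.2.** *For $n,n'<D\le N^{1/100}$,*
$$\max_t\phi_{n,t}^2+\sum_{t\in\mathbb Z}|\phi_{n,t+1}-\phi_{n,t}|^2\le\frac{CD^2}N,\qquad\Big|\sum_t\phi_{n,t}\phi_{n',t}e(ft)\Big|\le\frac{CD^3}{N\|f\|_{\mathbb T}}.$$
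*If $v$ is as in Lemma A.1 and $D\ge40(NW+|s|)$, then $(v_te(-st/N))_t$ is within $C\sqrt N2^{-D}$ of the complex span of $\phi_0,\dots,\phi_{D-1}$.*

*Proof.* Write $\phi_{n,t}=P(t/N)$. Markov's polynomial inequality gives $\|P'\|_\infty\le2D^2\|P\|_\infty$ on $[0,1]$. Hence $|P|\ge\|P\|_\infty/2$ at $cN/D^2$ or more sample points, and $\|P\|_\infty^2\le CD^2/N$. The bound on the differences follows.

The sequence $\phi_n\phi_{n'}$ has $O(D)$ monotone pieces, so its total variation is $O(D^3/N)$. Summation by parts gives the second bound.

For the last claim, use Lemma A.1(i) and expand $e((N\nu-s)t/N)$ in powers of $t/N$. The remainder is at most $(2\pi(NW+|s|))^D/D!\le2^{-D}$. □

## Appendix B. Technical lemmas

### B.1. Independent blocks

Let $a_t\in\mathbb R^D$, $0\le t<N$, with $D$ arbitrary, satisfy
$$\sum_t|a_t|^2\le2,\qquad\sum_{t\in\mathbb Z}|a_{t+1}-a_t|^2\le CN^{-\kappa}. \tag{B.1}$$
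Then the total variation of $|a_t|^2$, and hence its maximum, is $O(N^{-\kappa/2})$.

Let $\mathcal F$ be a set of at most $N^6$ frequencies. Give $\mathbb B=(\mathbb C^D)^{\mathcal F}$ the norm $\|z\|=\max_f|z(f)|$, and define
$$\mathcal Z_0x(f)=\sum_ta_tx_te(-ft),\qquad\mathcal Zx(f)=S(f)^{-1/2}\mathcal Z_0x(f).$$
Martingale differences $V_u$ and centered Gaussian vectors $G$ in $\mathbb B$ satisfy
$$\mathbb E\Big\|\sum_uV_u\Big\|^2\le C\log N\sum_u\mathbb E\|V_u\|^2,\qquad\mathbb E\|G\|^2\le C\log N\max_f\mathbb E|G(f)|^2. \tag{B.2}$$
The first inequality holds in $L^q$, $q\ge2$, with constant $q-1$ [Pin94]. Take $q=\log N$ and embed $\ell^q(\ell^2)$ in $L^q$. The second follows from Gaussian concentration.

Put $M=\lceil N^{c_0}\rceil$ and $B=M^{4/(p-2)}$, with $c_0>0$ so small that $BM\le N^{\kappa/100}$. Cut $\mathbb Z$ into consecutive blocks of length $M$. Let $\bar X_t$ be the conditional expectation of $X_t$ given the innovations in the block of $t$. Let $\hat X_t$ be $\bar X_t1\{|\bar X_t|\le B\}$ minus its mean. Different blocks of $\hat X$ are independent, $|\hat X_t|\le2B$, and $\|\bar X_t-\hat X_t\|_2\le CM^{-2}$.

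Let $\partial_u$ be the identity minus integration over $\varepsilon_u$. Define
$$\vartheta_{t,u}=\|\partial_u(X_t-\hat X_t)\|_2,\qquad k_u=\Big(\sum_t|a_t|\vartheta_{t,u}\Big)^2,\qquad c_1=c_0\alpha^2/2 .$$

**Lemma B.1.** *We have $\sum_uk_u\le CN^{-c_1}$. If $\mathcal A,\mathcal A'$ are disjoint unions of blocks and*
$$\Delta_t=\mathbb E[X_t\mid\varepsilon_{\mathcal A\cup\mathcal A'}]-\mathbb E[X_t\mid\varepsilon_{\mathcal A'}]-\hat X_t1\{t\in\mathcal A\},$$
*then $\mathbb E\|\mathcal Z\Delta\|^2\le C\log N\sum_{u\in\mathcal A}k_u$.*

*Proof.* Let $t$ have position $j\in\{0,\dots,M-1\}$ in its block. Then $\|X_t-\bar X_t\|_2\le\Theta_{j+1}$. The operator $\partial_u$ is an orthogonal projection that commutes with conditioning on any set of innovations. So $\vartheta_{t,u}=0$ for $u>t$, and otherwise
$$\vartheta_{t,u}\le\min(\theta_{t-u,2},\Theta_{j+1})+CM^{-2}1\{t,u\text{ in the same block}\}.$$
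It follows that $\sum_t\vartheta_{t,u}\le C$. With $n=\lceil(1+j)^{\alpha/2}\rceil$, it also follows that
$$\sum_u\vartheta_{t,u}\le n\Theta_{j+1}+\Theta_n+C/M\le C(1+j)^{-\alpha^2/2}.$$
By the total variation bound, the sum of $|a_t|^2$ over one residue class modulo $M$ is at most $2/M+CN^{-\kappa/2}\le C/M$. Cauchy–Schwarz now gives
$$\sum_uk_u\le C\sum_t|a_t|^2\sum_u\vartheta_{t,u}\le CM^{-\alpha^2/2}.$$

Next, $\mathbb E[\Delta\mid\varepsilon_{\mathcal A'}]=0$. Starting from $\varepsilon_{\mathcal A'}$, reveal the $\varepsilon_u$, $u\in\mathcal A$, one at a time. The martingale difference of $\mathcal Z\Delta$ at $u$ is a conditional expectation of $\mathcal Z\partial_u\Delta$. Moreover
$$\partial_u\Delta_t=\mathbb E[\partial_u(X_t-\hat X_t)\mid\varepsilon_{\mathcal A\cup\mathcal A'}].$$
By Minkowski's inequality, this martingale difference has mean square norm at most $Ck_u$. Apply (B.2). □

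Let $(X^G,\hat X^G)$ be centered Gaussian with the joint covariance of $(X,\hat X)$. Let $\xi$ be the white noise obtained by filtering $X^G$ with transfer function $S^{-1/2}$.

Since $\sum_{j\ge n}|\mathrm{Cov}(X_0,X_j)|\le\Theta_0\Theta_n$, the function $S$ is Hölder continuous of order $\alpha/2$. With $\hat a$ the Fourier transform of $a$, (B.1) and Hölder's inequality give
$$\mathbb E|\mathcal ZX^G(f)-\mathcal Z_0\xi(f)|^2\le C\int_{-1/2}^{1/2}|\hat a(\nu)|^2|\nu|^{\alpha}\,d\nu\le CN^{-\kappa\alpha/2}.$$
Combining this with (B.2) and Lemma B.1 for $\mathcal A=\mathbb Z$, we obtain
$$\mathbb E\|\mathcal Z(X-\hat X)\|^2+\mathbb E\|\mathcal Z(\hat X^G-X^G)\|^2+\mathbb E\|\mathcal ZX^G-\mathcal Z_0\xi\|^2\preceq N^{-c_1}. \tag{B.3}$$

### B.2. Lindeberg replacement

Call a positive $C^3$ function $\Phi$ on a real normed space *$\gamma$-regular* if $\|\nabla^k\Phi(z)\|\le\gamma^k\Phi(z)$ for $k=1,2,3$ and all $z$.

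**Lemma B.2.** *Let $\Phi$ be $\gamma$-regular on a finite-dimensional space. Let $V_b,V_b'$ be independent centered vectors, where $V_b$ and $V_b'$ have equal covariance. Suppose that $\gamma\upsilon_b\le1$ and $\mathbb Ee^{2\|V_b\|/\upsilon_b}+\mathbb Ee^{2\|V'_b\|/\upsilon_b}\le C$. Then for every $z$,*
$$\Big|\log\mathbb E\Phi\Big(z+\sum_bV_b\Big)-\log\mathbb E\Phi\Big(z+\sum_bV_b'\Big)\Big|\le C\gamma^3\sum_b\upsilon_b^3 .$$

*Proof.* The function $\log\Phi$ is $\gamma$-Lipschitz. So the second-order Taylor remainder of $\Phi(z+v)$ is at most $\gamma^3\|v\|^3e^{\gamma\|v\|}\Phi(z)$. Hence $\mathbb E\Phi(z+V_b)$ and $\mathbb E\Phi(z+V_b')$ differ by at most $C\gamma^3\upsilon_b^3\Phi(z)$. By Jensen's inequality both are at least $c\Phi(z)$. Their ratio is therefore $\exp O(\gamma^3\upsilon_b^3)$, uniformly in $z$. Replace the summands one at a time. □

**Lemma B.3.** *There is $c_2\in(0,1)$, depending only on $p,\alpha,\kappa$, with the following property. Let $\Psi$ be the maximum of at most $N^6$ smooth functions $\psi_i:\mathbb B\to\mathbb R$ whose derivatives of orders $1,2,3$ are bounded by $N^{c_2}$. Then for all $x$,*
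$$\mathbb P(\Psi(\mathcal ZX)\le x)\le\mathbb P(\Psi(\mathcal Z_0\xi)\le x+N^{-c_2})+CN^{-c_2}.$$
*The same holds with $\mathcal ZX$ and $\mathcal Z_0\xi$ exchanged.*

*Proof.* As in [CCK13], use the smooth maximum $N^{-2c_2}\log\sum_i\exp(N^{2c_2}\psi_i)$. It exceeds $\Psi$ by at most $6N^{-2c_2}\log N$. Composing it with a smooth step gives $\Phi:\mathbb B\to[1,2]$ that equals $2$ on $\{\Psi\le x\}$ and $1$ on $\{\Psi>x+N^{-c_2}\}$. This function is $CN^{3c_2}$-regular.

Apply Lemma B.2 to the block contributions to $\mathcal Z\hat X$ and $\mathcal Z\hat X^G$, with $\upsilon_b=B\sum_{t\in b}|a_t|$. The exponential moment condition follows from Jensen's inequality. We have $\max_b\upsilon_b\le CBMN^{-\kappa/4}$ and $\sum_b\upsilon_b^2\le2B^2M$, so $\sum_b\upsilon_b^3\le CN^{-\kappa/5}$. Together with (B.3), this gives
$$|\mathbb E\Phi(\mathcal ZX)-\mathbb E\Phi(\mathcal Z_0\xi)|\preceq N^{9c_2-\kappa/5}+N^{3c_2-c_1/2}.$$
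Take $c_2$ small. □

### B.3. A local limit theorem with relative error

Put
$$c_3=\min(c_1/10,10^{-3}),\qquad D=\lfloor N^{c_3}\rfloor,\qquad h=N^{-2/5},\qquad\omega=e^{-\log^3N}.$$
Suppose $\#\mathcal F\le N$. For $x\in\mathbb R^N$, $f\in\mathcal F$ and $n<D$, define
$$x[f,n]=S(f)^{-1/2}\sum_t\phi_{n,t}x_te(-ft).$$
For a set $\mathcal Q$ of pairs $(f,n)$, let $x[\mathcal Q]$ be the vector of these coordinates. Let $\Sigma_{\mathcal Q}$ be the real covariance matrix of $(\sum_t\phi_{n,t}\xi_te(-ft))_{(f,n)\in\mathcal Q}$.

Write $|\cdot|_1$ for the sum of the absolute entries of a matrix. Call $\mathcal Q$ *$\delta$-admissible* if $\#\mathcal Q\le N^{c_3}$ and $|\Sigma_{\mathcal Q}-\frac12I|_1\le N^{-\delta}$.

**Proposition B.4.** *Fix $\delta\in(0,c_3]$, and let constants depend on it. There is a random vector $X^*\in\mathbb R^N$ with $|X^*|\le CN$ and $\mathbb P(X^*\ne(X_t)_{0\le t<N})\le CN^{-c_3}$ that has the following property. For every $\delta$-admissible $\mathcal Q$ and every Borel set $\mathcal E\subset\mathbb C^{\mathcal Q}$,*
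$$\omega+\mathbb P(X^*[\mathcal Q]+hg\in\mathcal E)=\big(1+O(N^{-\delta/2})\big)\big(\omega+\mathbb P(g'+hg\in\mathcal E)\big). \tag{B.4}$$
*Here $g,g'$ are standard complex Gaussian vectors, independent of each other and of $X^*$.*

*Proof.* Take $a_t=D^{-1/2}(\phi_{n,t})_{n<D}$, which satisfies (B.1) by Lemma A.2. If $\#\mathcal Q\le N^{c_3}$, then $|x[\mathcal Q]|\le N^{c_3}\|\mathcal Zx\|$. Also, one block contributes to $\hat X[\mathcal Q]$ a vector of length at most
$$CN^{c_3/2}BMDN^{-1/2}\le\upsilon:=N^{-0.49}.$$

*Step 1: choice of the stages.* Fix an integer $m$ such that $\iota:=2/(5(m+1))\le\delta/10$. Define
$$\sigma_\ell^2=N^{-2\ell\iota}-N^{-2(\ell+1)\iota}\quad(0\le\ell<m),\qquad\sigma_m^2=N^{-2m\iota},\qquad\tau_\ell^2=h^2+\sum_{j>\ell}\sigma_j^2 .$$
Then $\sum_\ell\sigma_\ell^2=1$, $\sigma_\ell\ge h$ and $\tau_\ell\ge N^{-\iota}\sigma_\ell$.

We claim that $\mathbb Z$ can be partitioned into unions of blocks $\mathcal A_0,\dots,\mathcal A_m$ such that for each $\ell$:

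1. $\sum_{u\in\mathcal A_\ell}k_u\le\sigma_\ell^2N^{-c_1}\log N$.
2. At most $\sigma_\ell^2N$ blocks of $\mathcal A_\ell$ meet $[0,N)$.
3. Each entry of the real covariance matrix of all the coordinates $(\hat X1_{\mathcal A_\ell})[f,n]$ is within $\sigma_\ell^2N^{-1/20}$ of $\sigma_\ell^2$ times the corresponding entry for $\hat X$.

Assign the blocks independently, choosing $\mathcal A_\ell$ with probability $\sigma_\ell^2$. By Markov's inequality, properties 1 and 2 fail with probability $o(1)$. Each discrepancy in property 3 is a sum over blocks of independent terms $(1\{b\subset\mathcal A_\ell\}-\sigma_\ell^2)\,O(\upsilon^2)$. By (B.2), the largest discrepancy has mean square
$$\preceq N\sigma_\ell^2\upsilon^4\le\sigma_\ell^4N^{-0.16}.$$
So property 3 also fails with probability $o(1)$. Fix one partition with all three properties.

Let $\mathcal Q$ be admissible, and let $\Sigma_\ell$ be the real covariance of $(\hat X1_{\mathcal A_\ell})[\mathcal Q]$. By (B.3), each entry of the covariance of $\hat X[\mathcal Q]$ differs from that of $\Sigma_{\mathcal Q}$ by $\preceq(DN^{-c_1})^{1/2}$, hence by at most $N^{-4c_3}$. There are at most $4N^{2c_3}$ entries, so property 3 gives
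$$|\Sigma_\ell-\tfrac12\sigma_\ell^2I|_1\le2\sigma_\ell^2N^{-\delta}. \tag{B.5}$$

*Step 2: definition of $X^*$.* Let $\mathcal G_\ell$ be generated by the innovations in $\mathcal A_0\cup\dots\cup\mathcal A_\ell$, with $\mathcal G_{-1}$ trivial. Define vectors in $\mathbb R^N$ by
$$\Delta_\ell=\mathbb E[X\mid\mathcal G_\ell]-\mathbb E[X\mid\mathcal G_{\ell-1}]-\hat X1_{\mathcal A_\ell}.$$
Let $\Delta_\ell^*=\Delta_\ell$ if $\|\mathcal Z\Delta_\ell\|\le\sigma_\ell N^{-3c_3}$ and $|\Delta_\ell|\le N$. Otherwise let $\Delta_\ell^*=0$. Set
$$X^*=\sum_{\ell=0}^m(\hat X1_{\mathcal A_\ell}+\Delta_\ell^*).$$
This vector does not depend on $\mathcal Q$, and $|X^*|\le CN$. Lemma B.1, property 1 and Chebyshev's inequality give $\mathbb P(X^*\ne X)\le CN^{-c_3}$.

*Step 3: backward induction.* Put
$$\Phi_\ell(z)=\omega+\mathbb P(z+\tau_\ell g\in\mathcal E),\qquad z_\ell=\sum_{j\le\ell}(\hat X1_{\mathcal A_j}+\Delta_j^*)[\mathcal Q].$$
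The $k$th derivative of $\Phi_\ell$ along a unit vector $v$ is
$$(\sqrt2/\tau_\ell)^k\,\mathbb E[\mathrm{He}_k(\chi)1\{z+\tau_\ell g\in\mathcal E\}].$$
Here $\chi=\sqrt2\langle v,g\rangle_{\mathbb R}$ is standard normal and $\mathrm{He}_k$ is the Hermite polynomial. Splitting at $|\chi|=\log^2N$ bounds the derivative by $(C\log^2N/\tau_\ell)^k\Phi_\ell(z)$ for $k\le3$. Hence $\Phi_\ell$ is $\gamma_\ell$-regular in the Euclidean norm, with $\gamma_\ell=N^{\delta/5}/\sigma_\ell$.

The vector $z_{\ell-1}$ is $\mathcal G_{\ell-1}$-measurable, and $\hat X1_{\mathcal A_\ell}$ is independent of $\mathcal G_{\ell-1}$. We change $\log\mathbb E[\Phi_\ell(z_\ell)\mid\mathcal G_{\ell-1}]$ in three moves.

- Delete $\Delta_\ell^*$. Since $|\Delta_\ell^*[\mathcal Q]|\le\sigma_\ell N^{-2c_3}$ surely, this costs at most $N^{\delta/5-2c_3}$.
- Replace $(\hat X1_{\mathcal A_\ell})[\mathcal Q]$ by an independent $\mathcal N(0,\Sigma_\ell)$ vector. By Lemma B.2 and property 2, this costs at most $C\gamma_\ell^3\sigma_\ell^2N\upsilon^3\le CN^{3\delta/5-0.07}$.
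- Move the covariance linearly to $\frac12\sigma_\ell^2I$. Along this path, the derivative of the expectation is $\frac12\sum_{ij}(\frac12\sigma_\ell^2I-\Sigma_\ell)_{ij}\mathbb E\,\nabla^2_{ij}\Phi_\ell$. By regularity and (B.5), this costs at most $N^{-3\delta/5}$.

Since $\tau_{\ell-1}^2=\tau_\ell^2+\sigma_\ell^2$, we have shown that
$$\mathbb E[\Phi_\ell(z_\ell)\mid\mathcal G_{\ell-1}]=\exp\big(O(N^{-\delta/2})\big)\,\Phi_{\ell-1}(z_{\ell-1}),$$
with a deterministic error bound. Iterate from $\ell=m$ to $\ell=0$. As $\tau_m=h$, $\tau_{-1}^2=1+h^2$ and $z_{-1}=0$, this gives (B.4). □

## Appendix C. Proofs of the theorems in Section 3

Put $d=2K-2$, $\beta=N^{c_2/20}$ and $\Pi=N\pi_N^*$. Let $n(r)$ be the largest size of a subset of $\Pi$ whose points are at least $r$ apart. Note that $n(r)\le N/r$ for $r\le1$.

### C.1. When the denominator stays large

**Proposition C.1.** *If $K\ge3$ and $n(1)\le\beta^{K-2}$, then $\rho(F_X,F_\xi)\le C\beta^{-1/2}$. Every atom of $F_\xi$ has mass at most $C\beta^{-1/2}$.*

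*Proof.* Let $a_t$ be $U_t$ with its last $K-1$ entries divided by $\sqrt{K-1}$. By Lemma A.1 it satisfies (B.1). For $z=(y,\varrho)\in\mathbb C\times\mathbb C^{K-1}$ put $T(z)=|y|^2/|\varrho|^2$. This function is scale invariant, so $T_X(f)=T(\mathcal ZX(f))$ and $T_\xi(f)=T(\mathcal Z_0\xi(f))$.

*Step 1: the Gaussian denominator.* Write $\mathcal Z_0\xi=(y,\varrho)$, and let $1\le u\le N$. By (A.1) and the bound $\mathbb P(\chi_d^2\le td)\le(et)^{d/2}$, we have $\mathbb P(|\varrho(f)|\le3/u)\le(7/u)^d$ for $f\in\pi_N^*$. Using (A.2) and a net of $\Pi$ of mesh $1/(u\log N)$, we get
$$\mathbb P\Big(\min_{\pi_N^*}|\varrho|\le2/u\Big)\le Cn(1)\,u\log N\,(7/u)^d+O(N^{-100}). \tag{C.1}$$
This bound does not use the hypothesis on $n(1)$. With that hypothesis and $u=\beta$, its first term is at most $C\log N\,(49/\beta)^{K-1}=O(1/\beta)$.

*Step 2: smoothing.* Let $\mathcal O_j=\{z\in\mathbb C^K:|z|\le j\beta,\ |\varrho|\ge1/(j\beta)\}$. By Step 1 and (A.2), with probability $1-O(1/\beta)$ we have $\mathcal Z_0\xi(f)\in\mathcal O_1$ for all $f\in\pi_N^*$.

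For $j=1,3$, choose a smooth function $\chi_j$ of $|z|^2$ and $|\varrho|^2$, with values in $[0,1]$, equal to $1$ on $\mathcal O_j$ and to $0$ off $\mathcal O_{j+1}$. Its $k$th derivative can be taken to be $O(\beta^k)$. Then $\tilde T=\chi_3T$ has $k$th derivative $O(\beta^{4+k})$ for $k\le3$. These bounds are uniform in $K$.

Take an $N^{-5}$-net $\pi'\subset\pi_N$ with at most $N^5$ points, and let $\mathcal F=\bigcup_{l\le L}l\pi'$. Define
$$G_f(z)=\sum_{l\le L}\tilde T(z(lf)),\qquad\Psi=\max_{f\in\pi'}G_f .$$
Apply Lemma B.3 to $\max_{f\in\mathcal F}(1-\chi_1(z(f)))$. It shows that, with probability $1-O(1/\beta)$, we have $\mathcal ZX(f)\in\mathcal O_2$ for all $f\in\mathcal F$.

With probability $1-O(1/N)$ the data vector has length at most $N$. A frequency shift of $LN^{-5}$ then changes $\mathcal Z_0X$ by $O(N^{-3})$. Therefore $|F_X-\Psi(\mathcal ZX)|\le1/N$ with probability $1-O(1/\beta)$. The same holds for $F_\xi$ and $\Psi(\mathcal Z_0\xi)$. By Lemma B.3 applied to $\Psi$, both assertions will follow from
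$$\sup_x\mathbb P\big(|\Psi(\mathcal Z_0\xi)-x|\le\beta^{-16}\big)\le C\beta^{-1/2}. \tag{C.2}$$

*Step 3: anti-concentration.* Suppose $x\le1/\beta$, and fix $f\in\pi'$. Outside the exceptional events above, the event in (C.2) forces $|y(f)|^2\le2\beta^{-1}\log^2N$. This has probability $\preceq1/\beta$.

Suppose $x>1/\beta$. Write $\xi=\sqrt{1-\sigma^2}\,\xi'+\sigma\xi''$, with independent white noises and $\sigma=\beta^{-12}$. Condition on $z'=\sqrt{1-\sigma^2}\,\mathcal Z_0\xi'$. We may assume that all its components lie in $\mathcal O_2$. By (A.2), outside probability $O(N^{-100})$,
$$G_f(\mathcal Z_0\xi)=G_f(z')+\sigma\nabla G_f(z')[\mathcal Z_0\xi'']+O(\beta^{-16})$$
for all $f\in\pi'$, and the linear term is $O(\beta^{-6})$. So on the event in (C.2), the maximum may be restricted to those $f$ with $G_f(z')\ge1/(2\beta)$.

For such $f$, some harmonic has $T(z'(lf))\ge1/(2L\beta)$. The gradient in its $y$-coordinate has length $2\sqrt T/|\varrho|\ge c\beta^{-3/2}$. By (A.1), the linear term therefore has standard deviation at least $\beta^{-14}$.

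Nazarov's inequality [CCK17, Lemma A.1] applies to $n$ jointly Gaussian variables with arbitrary means and standard deviations at least $\sigma_0$. It says that their maximum lies in a given interval of length $t$ with probability at most $C(t/\sigma_0)\sqrt{\log2n}$. Here this gives $C\beta^{-2}\sqrt{\log N}$, which proves (C.2). □

### C.2. Small denominators in the Gaussian model

In Sections C.2 and C.3 we assume that $K$ is bounded and $n(1)\ge\beta$. Constants may depend on $K$. Then $NW\le K/\kappa$ is also bounded. In Section C.2 we allow $K=2$.

Consider the stationary complex Gaussian process
$$\Xi(s)=\sum_tU_t\zeta_te(-st/N)=(Y(s),R(s)).$$
Each $\Xi(s)$ is standard complex Gaussian, so
$$\mathbb P(|R(s)|\le t)\le Ct^d,\qquad\mathbb P(|R(s)|<r|Y(s)|)=(1+r^{-2})^{-(K-1)}. \tag{C.3}$$
For $0<|s-s'|\le N/2$ we also have
$$\mathbb P(|R(s)|\le t,\ |R(s')|\le t)\le\frac{Ct^{d+2}}{\min(1,|s-s'|)^2}. \tag{C.4}$$

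To see this, let $\mathsf M_s$ multiply the $t$th coordinate by $e(-st/N)$. The operator norm $\varsigma(s)=\|(I-\mathsf P)\mathsf M_s\mathsf P\|$ is subadditive in $s$. By Lemma A.1(iii), it is at least $1/2$ for $C\le|s|\le N/2$. Hence
$$\varsigma(s)\ge c\min(1,|s|)\qquad(|s|\le N/2). \tag{C.5}$$
The conditional covariance of $R(s')$ given $R(s)$ has largest eigenvalue $\varsigma(s'-s)^2$. Projecting on the corresponding complex direction gives (C.4).

We now choose the scale. Halving $r$ reduces $n(r)r^d$ by a factor of at most $2^d$, and this quantity tends to $0$ with $r$. So there is $r_0<1$ with
$$e^{\sqrt{\log N}}\le\mu:=n(r_0)r_0^d\le2^de^{\sqrt{\log N}}.$$
Since $\beta\le n(r_0)\le N/r_0$, we have
$$N^{-1/(d-1)}\le r_0\le\beta^{-1/(2d)}. \tag{C.6}$$
Put $\eta=r_0^{11/10}$. Fix $\delta\in(0,c_3/3]$ so small that $Q=N^{2\delta}$ satisfies $Q^{12}\le\beta^{1/(4d)}$. Then $Q^{12}r_0\le\sqrt{r_0}$.

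For an offset $s_0\in[0,1)$, define cells $I_i=[s_0+i,s_0+i+1)$ and $\Pi_i=\Pi\cap I_i$. We consider only indices with $\Pi_i\ne\emptyset$. Set
$$m_i(r)=\inf_{s\in\Pi_i}\big(|R(s)|-r|Y(s)|\big),$$
$$q_i(r)=\mathbb P(m_i(r)<0),\qquad q_i^\pm(r)=\mathbb P(m_i(r)<\pm\eta),\qquad\Lambda(r)=\sum_iq_i(r),$$
and $q_{ij}^+=\mathbb P(m_i(r_0)<\eta,\ m_j(r_0)<\eta)$.

**Lemma C.2.** *The offset can be chosen so that the following hold.*

*(a) $\sum_iq_i^+(Lr_0)\preceq\mu$ and $\max_iq_i^+(r_0)\preceq r_0$. If $K\ge3$, also $\max_iq_i^+(L\sqrt{r_0})\preceq r_0$.*

*(b) $\Lambda(r_0)\ge\log N$.*

*(c) $\sum_{0<j-i\le Q}q_{ij}^+\preceq\mu Qr_0$.*

*(d) For $0\le r\le r_0$, both $\sum_i(q_i^+(r)-q_i^-(r))$ and $\Lambda(r+r_0^2)-\Lambda(r)$ are $\preceq\mu r_0^{1/20}$.*

*(e) If $\Pi_i=I_i$ and $0\le r\le r_0$, then $|q_i(r)-\mathfrak c_Nr^{d-1}|\preceq r_0^{d-3/4}$.*

*Proof.* All inclusions of events below are understood on the event (A.2) for $\Xi$. By (C.6), its complement is negligible in every bound.

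Let $\Pi'\subset\Pi$ be $r_0$-separated and of size $n(r_0)$. It is an $r_0$-net of $\Pi$. Let $n_i$ count its points within $r_0$ of $I_i$. Then $n_i\le3/r_0$ and $\sum_in_i\le2n(r_0)$.

(a) If $m_i(r)<\eta$, then $|R|\le3\max(r,r_0)\log N$ at one of these $n_i$ points. By (C.3), $q_i^+(r)\preceq n_i\max(r,r_0)^d$. This gives all three bounds.

(b) Count the points $s\in\Pi'\cap I_i$ with $|R(s)|<r_0|Y(s)|$. By (C.3), the mean of this count is of order $\#(\Pi'\cap I_i)r_0^d$. By (C.4) and $\sum_jj^{-2}<\infty$, its second moment is $\preceq\#(\Pi'\cap I_i)r_0^d$. Cauchy–Schwarz gives $\#(\Pi'\cap I_i)r_0^d\preceq q_i(r_0)$. Summing yields $\mu\preceq\Lambda(r_0)$, and $\mu$ exceeds every power of $\log N$.

(c) The event defining $q_{ij}^+$ yields points $s,s'\in\Pi'$, possibly equal, at which $|R|\le3r_0\log N$. They satisfy $|s-s'|\le Q+2$, and some cell boundary lies within $r_0$ of the segment joining them. Each such pair serves at most four pairs $(i,j)$.

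For a uniformly random offset, the boundary condition has probability at most $\min(1,|s-s'|+2r_0)$. By (C.3) and (C.4), the average over offsets of the sum in (c) is
$$\preceq n(r_0)\Big(r_0^{d+1}+\sum_{1\le k\le(Q+2)/r_0}\frac{r_0^{d+2}}{\min(1,kr_0)}\Big)\preceq\mu Qr_0 .$$
Choose an offset that does no worse than the average. The other four statements hold for every offset.

(d) Put $\psi=|R|^2-r^2|Y|^2$, so that $|\psi''|\preceq1$. If $|m_i(r)|\le\eta$, factoring $\psi$ shows that $|\inf_{\Pi_i}\psi|\preceq\eta r_0$.

Cut $I_i$ into intervals of length $\sqrt{\eta r_0}$, the last possibly shorter. In each one that meets $\Pi_i$, retain the infimum and supremum of the intersection. This retains $O(n_ir_0^{-1/20})$ points. By linear interpolation, the minimum of $\psi$ over them differs from $\inf_{\Pi_i}\psi$ by $\preceq\eta r_0$. So $|\psi|\preceq\eta r_0$ at a retained point.

At a fixed point, $|R|^2$ is independent of $Y$ and has density at most $u^{K-2}$ at $u$. The last event therefore has probability $\preceq\eta r_0\cdot r_0^{d-2}=r_0^{d+1/10}$. Summing gives the first bound. The second follows from it, because $m_i(r+r_0^2)<0$ implies $m_i(r)<\eta$.

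(e) Divide the cell into equal intervals of length $h_0\asymp r_0^{2/3}$. By stationarity it suffices to consider $[0,h_0]$. Write
$$R'(0)=\dot R+\mathsf BR(0),$$
where $\|\mathsf B\|\le2\pi$ and $(Y(0),\dot R)$ is independent of $R(0)$. Explicitly, $|\dot R|=2\pi|\mathsf P\mathsf t(I-\mathsf P)\zeta|$.

The event that $|R|<r|Y|$ somewhere in the interval lies between the two events
$$\min_{0\le s\le h_0}|R(0)+s\dot R|<t_\pm:=\big(r|Y(0)|\pm r_0^{5/4}\big)_+ .$$
Indeed, on any of these three events $|R(0)|\preceq h_0$, so all neglected terms are $\preceq h_0^2$.

Given $(Y(0),\dot R)$, the displayed event says that $R(0)$ lies in the $t_\pm$-neighborhood of a segment in $\mathbb R^d$. This neighborhood has volume
$$\frac{\pi^{(d-1)/2}}{\Gamma(K-\frac12)}\,t_\pm^{d-1}h_0|\dot R|+O(t_\pm^d).$$
When $|Y(0)|+|\dot R|\le C\log N$, the density of $R(0)$ on it is $\pi^{-d/2}(1+O(h_0^2\log^2N))$. Take expectations and sum over the $1/h_0$ intervals. The result is $\mathfrak c_Nr^{d-1}$, with error $\preceq r_0^{d-3/4}$.

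It remains to bound the pairwise overlaps. Use the net $r_0\mathbb Z$. At most $C(k+1)/h_0$ pairs of net points at lag $k\ge0$ have a division point within $r_0$ of their segment. By (C.3) and (C.4), the overlaps sum to
$$\preceq h_0^{-1}r_0^d\sum_{k\le2/r_0}(k+1)^{-1}\preceq r_0^{d-2/3}.$$
Bonferroni's inequality proves (e). □

### C.3. Poisson approximation

**Proposition C.3.** *Suppose that $K\ge3$ is bounded and $n(1)\ge\beta$. Then*
$$\sup_{r>0}\big|\mathbb P\big(F_X\le(K-1)/r^2\big)-e^{-\Lambda(r)}\big|\le CN^{-c}.$$

*Proof.* Let $\mathcal F$ consist of the frequencies $f_i=(s_0+i)/N$, and take $X^*$ from Proposition B.4. It suffices to prove the statement for $X^*$. Let $E_i(r)$ be the event that $|R_{X^*}(s/N)|<r|Y_{X^*}(s/N)|$ for some $s\in\Pi_i$. Equivalently, $T_{X^*}$ exceeds $(K-1)/r^2$ somewhere in $\Pi_i/N$.

Call a set of indices *separated* if its elements differ pairwise by more than $Q$.

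*Step 1: joint probabilities.* Let $\mathcal S$ be separated with $\#\mathcal S\le\log N$, and let $r^{(k)}\le1$ for $k\in\mathcal S$. We claim that
$$(1-CN^{-\delta/2})\prod_{k\in\mathcal S}q_k^-(r^{(k)})-C\omega\le\mathbb P\Big(\bigcap_{k\in\mathcal S}E_k(r^{(k)})\Big)\le(1+CN^{-\delta/2})\prod_{k\in\mathcal S}q_k^+(r^{(k)})+C\omega. \tag{C.7}$$
Suppose also that $0<j-i\le Q$, that $\mathcal S$ is at distance more than $Q^5$ from $i$, and that $r\le r_0$. We then claim that
$$\mathbb P\Big(E_i(r)\cap E_j(r)\cap\bigcap_{k\in\mathcal S}E_k(r)\Big)\le2q_{ij}^+\prod_{k\in\mathcal S}q_k^+(r)+C\omega. \tag{C.8}$$

Let $\mathcal Q$ contain the pairs $(f_k,n)$ with $k\in\mathcal S$ and $n<\lceil\log^2N\rceil$. For (C.8), add the pairs $(f_i,n)$ with $n<\lceil50Q\rceil$. Since $\|f_k+f_{k'}\|_{\mathbb T}\ge\kappa$ for all indices, Lemma A.2 gives
$$|\Sigma_{\mathcal Q}-\tfrac12I|_1\preceq Q^{-1}+Q^4/Q^5+Q^5/N.$$
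So $\mathcal Q$ is $\delta$-admissible.

Put $\mathbf c_n(s)=\sum_tU_t\phi_{n,t}e(-st/N)$. By the last part of Lemma A.2,
$$S(f_k)^{-1/2}J_{X^*}(f_k+s/N)=\sum_{n:(f_k,n)\in\mathcal Q}\mathbf c_n(s)X^*[f_k,n]+O(N^{-9}).$$
This holds for $0\le s\le1$ when $k\in\mathcal S$, and for $0\le s\le Q+1$ when $k=i$. The linear map from the coordinates to the sum has norm at most one.

Outside probability $O(\omega)$, two further facts hold. First, adding $hg$ to the coordinates changes these paths by at most $N^{-0.39}$. Second, substituting $g'$ for the coordinates gives independent copies of $\Xi$ up to $O(N^{-9})$. For the latter, realize $g'$ as the $\phi_n$-coefficients of independent complex white noises, one for each frequency.

Since $K\ge3$, (C.6) gives $\eta\ge N^{-11/30}$, which is much larger than these errors. Apply (B.4) to the set of coordinates for which every required infimum $m_k$, computed from the reconstructed paths, is below $\eta/2$. This gives the upper bounds in (C.7) and (C.8). The threshold $-\eta/2$ gives the lower bound.

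*Step 2: inclusion–exclusion.* Let $c_4>0$ be small. Fix $r\le r_0$ with $\Lambda:=\Lambda(r)\le c_4\log N$, and put $k_0=\lfloor\log N\rfloor$.

Among the indices for which $E_i(r)$ occurs, let $\mathcal N_k$ count the separated $k$-sets, with $\mathcal N_0=1$. Let $\mathcal N'$ count the pairs with $0<j-i\le Q$. If $\mathcal N'=0$, then $\mathcal N_k=\binom{\mathcal N_1}k$. Hence, in all cases,
$$\Big|1\{\mathcal N_1=0\}-\sum_{k<k_0}(-1)^k\mathcal N_k\Big|\le\mathcal N_{k_0}+\mathcal N'\sum_{k<k_0}\mathcal N_k. \tag{C.9}$$
The sums below have at most $N^{k_0+3}$ terms, so the errors $C\omega$ are negligible.

Put $\Lambda^\pm=\sum_iq_i^\pm(r)$ and $\bar q=\max_iq_i^+(r)\preceq r_0$. Ordered $k$-tuples containing two indices within $Q$ of each other have total product weight at most $\binom k2(2Q+1)\bar q(\Lambda^+)^{k-1}$. So (C.7) and Lemma C.2(d) give
$$\sum_{k\le k_0}\Big|\mathbb E\mathcal N_k-\frac{\Lambda^k}{k!}\Big|\preceq e^{\Lambda}\big(N^{-\delta/2}+\mu r_0^{1/20}+Qr_0\big).$$

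The expectation of the last term in (C.9) is a sum over a close pair $(i,j)$ and a separated set $\mathcal S$. There are two cases.

- At most one element of $\mathcal S$ is within $Q^5$ of $i$. Discard it if present; there are $O(Q^5)$ choices for it. By (C.8) and Lemma C.2(c), these terms total $\preceq e^\Lambda\mu Q^6r_0$.
- At least two elements of $\mathcal S$ are within $Q^5$ of $i$. Bound the probability using only the events indexed by $\mathcal S$, and apply (C.7). The two elements contribute at most $C\Lambda^+Q^5\bar q$, and the others at most $e^{\Lambda^+}$. There remain $O(Q^6)$ choices of $(i,j)$. These terms total $\preceq e^\Lambda Q^{11}r_0$.

Finally, $\Lambda^{k_0}/k_0!\le1/N$ for small $c_4$. This quantity also bounds the remainder in the series for $e^{-\Lambda}$. We have $\mu=N^{o(1)}$, $e^\Lambda\le N^{c_4}$ and $Q^{12}r_0\le\sqrt{r_0}$. So for sufficiently small $c_4$,
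$$\mathbb P\Big(\sup_{\pi_N^*}T_{X^*}\le(K-1)/r^2\Big)=e^{-\Lambda(r)}+O(N^{-c}). \tag{C.10}$$

*Step 3: one harmonic dominates.* We have $\Lambda(0)=0$. By Lemma C.2(b) and (d), there is $r_1\le r_0-r_0^2$ with
$$c_4\log N-2\le\Lambda(r_1)\le c_4\log N-1.$$
Let $r\le r_1$ and $x=(K-1)/r^2$. The level $(1-r_0)x$ corresponds to $r'=r(1-r_0)^{-1/2}\le r+r_0^2$. So (C.10) applies at both levels, and $\Lambda(r')-\Lambda(r)=O(N^{-c})$.

Since $F_{X^*}\ge\sup_{\pi_N^*}T_{X^*}$, it remains to bound the probability that $F_{X^*}>x$ while $\sup_{\pi_N^*}T_{X^*}\le(1-r_0)x$. On this event there are $f\in\pi_N$ and $l\ne l'$ with
$$T_{X^*}(lf)>x/L,\qquad T_{X^*}(l'f)>r_0x/L.$$
Thus $E_i(Lr_0)\cap E_j(L\sqrt{r_0})$ occurs for the cells containing $Nlf$ and $Nl'f$. These satisfy $|i-j|\ge\kappa N-1$, and each $i$ has $O(1)$ possible partners $j$. By (C.7) and Lemma C.2(a), the probability is $\preceq\mu r_0$.

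This proves the proposition for $r\le r_1$. For $r>r_1$, both terms in the statement are $O(N^{-c})$ by monotonicity. □

### C.4. Conclusion

*Proof of Theorem 3.1.* If $n(1)\le\beta^{K-2}$, apply Proposition C.1. Otherwise $\beta\le\beta^{K-2}<n(1)\le N$, so $K\le2+20/c_2$. Apply Proposition C.3 to $X$ and to $\xi$, which satisfies Assumption 2.1 with the same $p$ and $\alpha$. The function $\Lambda$ is the same for both. □

*Proof of Theorem 3.2.* In both cases $n(1)\asymp N$, so Proposition C.3 applies. In (b), each $\Pi_i$ is a single point, and (C.3) gives $\Lambda$ exactly.

In (a), $\Pi$ is a union of at most $L$ intervals. So all but $O(1)$ of the cells are full, and $Nr_0^{d-1}\le C\mu$. By Lemma C.2(a) and (e), for $r\le r_0$,
$$\big|\Lambda(r)-\mathfrak c_NN\,\mathrm{Leb}(\pi_N^*)\,r^{d-1}\big|\preceq\mu r_0^{1/4}.$$
For $r>r_0$, both expressions exceed $\log N-1$, by monotonicity and Lemma C.2(b). This proves the formula.

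The upper bound on $\mathfrak c_N$ follows from Cauchy–Schwarz. Letting $s\to0$ in (C.5) gives $\|\mathsf P\mathsf t(I-\mathsf P)\|\ge c$. Each of the two factors in the expectation defining $\mathfrak c_N$ therefore exceeds a positive constant with probability at least $3/4$. Hence $\mathfrak c_N\ge c$. □

## Appendix D. Proofs in Section 4

*Proof of Theorem 4.1.* The atoms of $F_\xi$ have mass $O(N^{-c})$. This follows from Proposition C.1 in the first case of the proof of Theorem 3.1, and from Proposition C.3 with Lemma C.2(d) in the second. Theorem 3.1 now gives the level.

For the power, take $u=N^{1/(d-1)}\log N$ in (C.1). Since $n(1)\le N$ and $d\ge4$, the bound tends to zero uniformly in $K$. With (A.2), this gives
$$x_N\le LN^{2/(2K-3)}\log^4N.$$

Choose $f\in\pi_N$ within $N^{-3/2}$ of $\theta$, and let $l$ maximize $A_l$. Replacing $\theta$ by $f$ changes the vector $H$ by $O(1)$ in Euclidean norm. Since $\sum_tU_t=(\sum_tw_t,0,\dots,0)$, Lemma A.1(iv) gives
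$$|Y_H(lf)|\ge cA_lW^{-1/2}-C,\qquad|R_H(lf)|\le C.$$
Also $\mathbb E|Y_X(lf)|^2\le C$ and $\mathbb E|R_X(lf)|^2\le C(K-1)$. So (4.1) implies that $T_Z(lf)>x_N$ with probability tending to one.

Finally, consider a fixed nonzero signal. If $2/(2K-3)\le\kappa/2$, then $W\le N^{-\kappa}$ gives (4.1). Otherwise $K$ is bounded, so $W\le C/N$, while $2/(2K-3)\le2/3$. Again (4.1) holds. □

*Proof of Proposition 4.2.* We first check that Theorem 3.2(a) holds for $K=2$ when $L=1$ and $X=\xi$. The condition $K\ge3$ was used only in Steps 1 and 3 of Proposition C.3. The event bounded in Step 3 is empty for $L=1$.

In Step 1 take $X^*=\xi$, which has length at most $N$ outside probability $\omega$. Then (B.4) holds with $h=0$. To see this, write $\xi[\mathcal Q]$ in law as $g/\sqrt2$ plus an independent $\mathcal N(0,\Sigma_{\mathcal Q}-\frac14I)$ vector. Apply the covariance interpolation in Proposition B.4 to the $C\log^2N$-regular function $z\mapsto\omega+\mathbb P(z+g/\sqrt2\in\mathcal E)$. The remaining errors in Step 1 are $O(N^{-9})$, which is negligible against $\eta\ge N^{-11/10}$.

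The formula in Theorem 3.2(a) therefore holds. It shows that $r:=x_N^{-1/2}$ satisfies
$$Nr\le C\alpha_0+o(1). \tag{D.1}$$

Now write $J(s)=J_Z(s/N)=(Y(s),R(s))$. Let $\Omega(s)$ be the supremum of $|J|+|J'|$ over $[s-1,s+1]$. If $|R(s_1)|<r|Y(s_1)|$, then $|R(s)|\le2r\Omega(s)$ whenever $|s-s_1|\le r$. Hence
$$\mathbb P(F_Z>x_N)\le\frac1r\int_{Nf_a}^{Nf_b}\mathbb P\big(|R(s)|\le2r\Omega(s)\big)\,ds .$$

Fix $s$. By Gaussian regression and (A.1), $J(\cdot)=J^\perp(\cdot)+\mathsf B(\cdot)R(s)$. Here $J^\perp$ is independent of $R(s)$, and the real-linear maps $\mathsf B$ and $\mathsf B'$ are uniformly bounded. Define $\Omega^\perp$ from $J^\perp$ as $\Omega(s)$ was defined from $J$. Then
$$|\Omega(s)-\Omega^\perp|\le C|R(s)|\le C\Omega(s).$$
For small $r$, the event in the integral thus implies $|R(s)|\le4r\Omega^\perp$. Since $R(s)$ has a bounded density on $\mathbb C$, its probability is at most $Cr^2\mathbb E\,\Omega(s)^2$.

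By the Sobolev inequality and Parseval's identity,
$$\int_0^N\mathbb E\,\Omega(s)^2\,ds\le CN\sum_t|U_t|^2\mathbb EZ_t^2\le CN(1+A^2).$$
So $\mathbb P(F_Z>x_N)\le C(1+A^2)Nr$, and (D.1) completes the proof. □
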